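# Which Compositions Guarantee Uniqueness in Finite Alphabet Phase Retrieval?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a signal of period $N$, with entries in a generic real alphabet, from its Fourier magnitudes. We ask when the multiplicities of the letters (in crystallographic terms, the chemical formula) by themselves guarantee uniqueness up to shift and reflection. We answer this for every $N$ and every alphabet of at least three letters, one of which may be zero. If every letter occurs at least three times, then some signal with these multiplicities is not determined. If $N$ is prime, all other multiplicities guarantee uniqueness. For composite $N$, the answer is an explicit arithmetic condition on the multiplicities and the divisors of $N$.

## 1 Introduction

An X-ray diffraction experiment records the Fourier magnitudes of a crystal, and distinct crystals can produce the same record. Patterson, who found many such examples, suggested that the presence of a second kind of atom would often remove the ambiguity [9]. The chemical formula of a crystal is usually known before the experiment begins. It is therefore natural to ask which formulas rule out ambiguity altogether, wherever the atoms happen to lie.

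Bendory, Edidin and Gonzalez [2], continuing [1], introduced a model in which this question is precise. A crystal is a function on $\mathbb Z_N$ with values in a finite alphabet. Its level sets form an ordered partition of $\mathbb Z_N$, and the list of their sizes is its *type*. They proved that, for a generic alphabet, two signals have the same Fourier magnitudes exactly when their partitions are homometric. They also proved that the types $[n,1,\dots,1]$ guarantee uniqueness [2, Proposition 5.5]. They expected analogous results for sparse signals with a few letters of roughly equal multiplicities, but described that problem as out of reach [2, Remark 5.6].

The other results that we know concern two letters. Homometric sets of size four were classified by Rosenblatt and Berman [10], and those of size five by Erickson and Jones [5]; see [7] for enumerations.

In this paper we determine all types with at least three letters that guarantee uniqueness; see Theorem 4.3. Since zero counts as a letter, this covers all sparse signals with two or more kinds of atoms. No type in which every letter occurs at least three times gives a guarantee; see Proposition 3.1. Thus the expectation in [2], read as a statement about all signals of a given type, fails. For prime $N$, a single letter occurring once or twice is enough for uniqueness. For composite $N$ the answer is more delicate: when $N=15$, the type $[8,4,1,1,1]$ guarantees uniqueness, while $[9,3,1,1,1]$ does not.

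**Remark 1.1.** Several of our tools are classical. Reflecting one factor of a convolution is a standard source of homometric sets [3, 6, 11]. Reflecting a periodic part of a set underlies Patterson's four-point examples [9]; see also [12]. Using a distinguished atom to fix the real parts of the Fourier coefficients is the idea of the heavy atom method. Decomposing a vanishing sum of roots of unity along a prime is the method of [4, 8].

Section 2 fixes notation. Section 3 treats signals with no rare letter, and Section 4 states and proves the classification. Section 5 gives consequences and examples, and Section 6 lists further questions.

## 2 Background

Let $A=(A_1,\dots,A_K)$ be an ordered partition of $\mathbb Z_N$ into nonempty sets. We say that the points of $A_i$ have *letter* $i$. The difference set $A_i-A_j$ is the multiset of cyclic distances $d(u,v)$ with $u\in A_i$ and $v\in A_j$. The dihedral group $D_{2N}$ consists of the maps $n\mapsto c\pm n$.

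**Definition 2.1** ([2]). Two partitions $A,B$ are *homometric* if $A_i-A_j=B_i-B_j$ for all $i,j$. They are *equivalent* if one element of $D_{2N}$ carries every $A_i$ to $B_i$. They are *pseudo-equivalent* if this element is allowed to depend on $i$.

**Theorem 2.2** ([2, Proposition 4.2 and Theorem 4.3]). *Suppose that the alphabet consists of generic real numbers, possibly together with zero. Then two signals have the same Fourier magnitudes if and only if their partitions are homometric.*

**Definition 2.3.** The *type* of $A$ is $[n_1,\dots,n_K]$, where $n_i=|A_i|$. A type is *rigid* if any two homometric partitions of that type are equivalent. Otherwise it is *ambiguous*.

Homometric partitions have the same type. Hence a type is rigid exactly when every signal of that type is determined up to $D_{2N}$, among all signals over the generic alphabet, by its Fourier magnitudes. Throughout, we assume
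$$K\ge 3,\qquad n_1\ge n_2\ge\dots\ge n_K\ge1 .$$

Put $\zeta=e^{2\pi \mathrm i/N}$, and write $\hat X(k)=\sum_{n\in X}\zeta^{kn}$ for $X\subset\mathbb Z_N$.

**Lemma 2.4.** *The partitions $A,B$ are homometric if and only if, for each $k$, some orthogonal map of $\mathbb C=\mathbb R^2$ sends $\hat A_i(k)$ to $\hat B_i(k)$ for all $i$.*

*Proof.* The real inner product of $\hat A_i(k)$ and $\hat A_j(k)$ is $\sum_{d\in A_i-A_j}\cos(2\pi kd/N)$. The functions $k\mapsto\cos(2\pi kd/N)$, $0\le d\le N/2$, are linearly independent. So homometry means that the two families of vectors have the same Gram matrix for each $k$. ∎

We call a set $X$ *symmetric* if $X=-X$.

**Lemma 2.5** (Partial reflection). *Let $P$ be symmetric, and put*
$$P_i=A_i\cap P,\qquad Q_i=A_i\setminus P,\qquad B_i=(-P_i)\cup Q_i. \tag{2.1}$$
*Suppose that for each $k$, either all $\hat P_i(k)$ are real or all $\hat Q_i(k)$ are real. Then $A$ and $B$ are homometric.*

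*Proof.* Apply Lemma 2.4, with the identity in the first case and complex conjugation in the second. ∎

We will often use Galois conjugation. If a sum of $d$-th roots of unity is real, or zero, it remains so when all terms are raised to a power coprime to $d$. In particular,
$$\hat X(k)\in\mathbb R\iff \hat X(\gcd(k,N))\in\mathbb R. \tag{2.2}$$

## 3 Signals with no rare letter

**Proposition 3.1.** *If $n_K\ge3$, then the type is ambiguous. The two partitions can be chosen to be pseudo-equivalent.*

*Proof.* Let $c_i=n_1+\dots+n_i$, with $c_0=0$. Put
$$I_i(t)=t^{c_{i-1}}+\dots+t^{c_i-1},\qquad C(t)=1-t+t^3 .$$
The $I_i$ represent consecutive arcs of $\mathbb Z_N$. We have
$$C(t)I_i(t)=t^{c_{i-1}}-t^{c_i}+t^3I_i(t),$$
and the negative term cancels because $n_i\ge3$. Since $C(1)=1$, these polynomials add up to $1+t+\dots+t^{N-1}$ modulo $t^N-1$. Thus they are the indicator polynomials of a partition $A$ of the given type.

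The Laurent polynomial $C(t^{-1})I_i(t)$ is the mirror image of $C(t)I_i(t)$ in the midpoint of the $i$-th arc. In the same way, these polynomials define a partition $B$, which is pseudo-equivalent to $A$. The cubic $C$ is irreducible, so it does not vanish at a root of unity. Therefore
$$\hat B_i(k)=\frac{\overline{C(\zeta^k)}}{C(\zeta^k)}\,\hat A_i(k),$$
and $A,B$ are homometric.

Suppose that a reflection $n\mapsto c-n$ carries $A$ to $B$. Then $I_i(\zeta)=\zeta^c\,\overline{I_i(\zeta)}$ for all $i$, so the numbers $I_i(\zeta)$ lie on a line through the origin. This is impossible, since they are nonzero and point to the midpoints of $K\ge3$ disjoint arcs.

Suppose that a shift carries $A$ to $B$. Then $A_K$ is invariant under a reflection. Its indicator, read cyclically, is the word $100\,1^{n_K-3}\,011$ followed by $N-n_K-3$ zeros. If $N\ge10$, then $N-n_K-3\ge 2N/3-3>3$, so this is the unique longest run of zeros. The word is not a palindrome, which is a contradiction.

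For $N=9$ we use instead
$$A=(\{1,3,6\},\{2,4,7\},\{0,5,8\}),\qquad B=(\{1,5,8\},\{0,2,6\},\{3,4,7\}).$$
In both partitions, the first two parts are triangles with sides $2,3,4$, and the third has sides $1,3,4$. Moreover $A_1-A_2=B_1-B_2=\{1^4,2,3^2,4^2\}$. Since the three transforms add up to zero for $k\ne0$, the partitions are homometric. The only dihedral map carrying $A_1$ to $B_1$ is $n\mapsto 2-n$, and it does not carry $A_2$ to $B_2$. ∎

## 4 Signals with a rare letter

We now allow a letter to occur only once or twice.

**Definition 4.1.** A type is *anchored* if $n_K=1$, or if $n_K=2$ and $N$ is odd. A type is *exceptional* if $N\equiv2\pmod 4$ and $n_1=N-4$, or if $N=10$ and all $n_i$ are even.

**Definition 4.2.** Let $h$ be a divisor of $N$ with $2\le h\le N/3$. Put $s=\gcd(2h,N)$. Let $\ell$ be the least odd prime factor of $N/h$, with $\ell=\infty$ if there is none. The type *splits at $h$* if we can write
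$$n_i=ha_i+m_i\qquad(1\le i\le K)$$
with nonnegative integers $a_i,m_i$ such that:

- **(S1)** $\sum a_i$ is even, at least two $a_i$ are nonzero, and at least three $m_i$ are nonzero;
- **(S2)** at most $s$ of the $m_i$ are odd and less than $\ell$;
- **(S3)** if $\ell<\infty$, at most $N/\ell$ of the $m_i$ are odd.

We do not require $m_i<h$. Our main result is the following.

**Theorem 4.3.** *A type with at least three letters is rigid if and only if it is exceptional, or it is anchored and splits at no divisor of $N$.*

Given $h$, we use the subgroups
$$H=\{n: hn=0\},\qquad S=\{n:2hn=0\},\qquad S'=\{n:2\ell hn=0\}$$
of $\mathbb Z_N$, the last only when $\ell<\infty$. Their orders are $h$, $s$ and $\ell s$. In particular, $s\le N/\ell$ when $\ell<\infty$. Note also that (S1) implies
$$N-n_1\ge h+m_2+\dots+m_K\ge h+2. \tag{4.1}$$

### 4.1 Real sums of roots of unity

**Lemma 4.4.** *Let $Z$ be a multiset of $m$ non-real numbers of modulus one, and let $p_k=\sum_{z\in Z}z^k$.*

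*(a) If $m$ is odd, then $p_k$ is non-real for some odd $k$ with $1\le k\le m$.*

*(b) Suppose that $Z\neq\bar Z$, that $p_1,\dots,p_{h-1}$ are real, and that $m$ is even and less than $2h$. Then $p_k$ is non-real for some even $k$ with $2\le k\le m$.*

*Proof.* (a) Suppose not. For odd $k$, $\sin k\theta$ is an odd polynomial of degree $k$ in $\sin\theta$. Hence the odd power sums of the numbers $\operatorname{Im}z$ vanish up to degree $m$. By Newton's identities, so do their odd elementary symmetric functions. Thus $\prod\operatorname{Im}z=0$, a contradiction.

(b) Suppose not. Put
$$F(t)=\prod_{z\in Z}(1-zt)=\exp\Big(-\sum_{k\ge1}\frac{p_kt^k}{k}\Big),\qquad G(t)=\prod_{z\in Z}(1-\bar zt).$$
The polynomial $D=F-G$ is nonzero and divisible by $t^h$. Let
$$U=F(t)F(-t),\qquad V=G(t)G(-t),\qquad X=F(t)G(-t)+F(-t)G(t).$$
Modulo $t^{m+1}$ we have $U\equiv V$, because the even power sums up to degree $m$ are real. We also have $U+V-X=D(t)D(-t)\equiv0$, because $2h>m$. With $\omega=\prod(-z)$, it follows that
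$$W=\bar\omega U+\omega V-(\operatorname{Re}\omega)X\equiv0\pmod{t^{m+1}}.$$

Now $t^mF(1/t)=\omega G(t)$ and $t^mG(1/t)=\bar\omega F(t)$. Since $m$ is even, this gives $t^{2m}W(1/t)=W(t)$, and so $W=0$. It also gives $F(\pm1)=\omega G(\pm1)$, whence
$$0=W(1)=2\omega(1-\operatorname{Re}\omega)\,G(1)G(-1).$$
As $\pm1\notin Z$, we conclude that $\omega=1$. Then $t^mD(1/t)=-D(t)$, so the coefficients of $D$ vanish in degrees below $h$ and in degrees above $m-h$. Since $m<2h$, we get $D=0$, a contradiction. ∎

**Lemma 4.5.** *Let $Z$ be a multiset of odd size, consisting of non-real $d$-th roots of unity, whose sum is real. Then $d$ has an odd prime factor. If $\ell$ is the least one, then at least $\ell$ members of $Z$ satisfy $z^{2\ell}\ne1$.*

*Proof.* The power sums $p_k$ are real for $k$ coprime to $d$. By Lemma 4.4(a), $\ell$ exists and
$$|Z|\ge\ell. \tag{4.2}$$
Doubling $d$ if necessary, write $d=\ell^ed'$ with $d'$ even and coprime to $\ell$. Let $\mu_r$ denote the group of $r$-th roots of unity.

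The trace from $\mathbb Q(\mu_d)$ to $\mathbb Q(\mu_{\ell d'})$ kills every element of $\mu_d\setminus\mu_{\ell d'}$ and sends real numbers to real numbers. So the members of $Z$ in $\mu_{\ell d'}$ have a real sum, and so do the other members. If the others are odd in number, we are done by applying (4.2) to them. Otherwise we discard them. Thus we may assume $Z\subset\mu_{\ell d'}$.

We need one observation.

(∗) *A vanishing sum of an odd number of elements of $\mu_{d'}$ has at least $\ell+1$ non-real terms.*

Indeed, cancel all pairs $u,-u$. This leaves a nontrivial relation $\sum c_uu=0$ among elements with distinct squares. By Galois conjugation, $\sum c_uu^k=0$ for $k=-\ell,-\ell+2,\dots,\ell$. These $\ell+1$ equations form a Vandermonde system in the $u^2$. So at least $\ell+2$ elements $u$ occur, and at most one of them is real.

Now the multiset $Z\uplus(-\bar Z)$ has sum zero. With $\xi=e^{2\pi\mathrm i/\ell}$, write it as $\biguplus_{y\in\mathbb Z_\ell}\xi^yZ_y$, where $Z_y\subset\mu_{d'}$. Then $Z_{-y}=-\bar Z_y$. It suffices to find $2\ell$ non-real entries in the $Z_y$ altogether.

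The $\ell$-th cyclotomic polynomial is irreducible over $\mathbb Q(\mu_{d'})$. Hence all $Z_y$ have the same sum $c$, and $c=-\bar c$. If some $Z_y$ has no non-real entry, then $c=0$. If some $Z_y$ has exactly one, then that entry has integral real part, and so $c=\pm\mathrm i$. Thus we are done unless $c\in\{0,\pm\mathrm i\}$.

Suppose that $c=\pm\mathrm i$. Then $c\in\mu_{d'}$. The multiset $Z_0$ has even size and no real entries. Applying (∗) to $Z_0\uplus\{-c\}$ gives $|Z_0|\ge\ell$, hence $|Z_0|\ge\ell+1$. Each of the other $\ell-1$ multisets has a non-real entry, as required.

Suppose that $c=0$. If $|Z_y|$ is odd for some $y\ne0$, apply (∗) to $Z_y$ and $Z_{-y}$. Otherwise $Z\cap\mu_{d'}$ has odd size. Its sum is real because $c=0$, so (4.2) gives $|Z_0|\ge2\ell$. ∎

### 4.2 Anchored types

**Proposition 4.6.** *An ambiguous anchored type splits at some divisor of $N$, and is not exceptional.*

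*Proof.* Let $A,B$ be homometric and inequivalent. Write $x(n)$ and $y(n)$ for the letters of $n$ in $A$ and in $B$.

*Step 1: $B$ is a partial reflection of $A$.* After shifting both partitions, we may assume that $A_K=B_K$ is $\{0\}$, or is $\{u,-u\}$ with $N$ odd. Then $\hat A_K(k)$ is real and nonzero for every $k$. So each orthogonal map in Lemma 2.4 is the identity or conjugation. Replacing $B$ by $-B$ if necessary, we may assume that it is the identity for $k=1$.

In particular, $\operatorname{Re}\hat A_i=\operatorname{Re}\hat B_i$ for all $i$. By Fourier inversion, $\{x(n),x(-n)\}=\{y(n),y(-n)\}$ as multisets for all $n$. Hence the set
$$P=\{n:x(n)\ne y(n)\}$$
is symmetric, $B$ is given by (2.1), and $P_i\cap(-P_i)=\emptyset$. In particular, $P$ contains no solution of $2n=0$, so $|P|$ is even.

Since $B\ne A$, at least two $P_i$ are nonempty. Since $B\ne-A$, some $n\notin P$ has $x(n)\ne x(-n)$. Neither of these letters is $K$, and $Q_K=A_K$. So at least three $Q_i$ are nonempty.

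Let $\Lambda$ be the set of positive integers $k$ for which some $\hat P_i(k)$ is non-real. It is nonempty. For $k\in\Lambda$, the orthogonal map cannot be the identity. Therefore $1\notin\Lambda$, and
$$\hat Q_i(k)\in\mathbb R\quad\text{for all }i\text{ and all }k\in\Lambda. \tag{4.3}$$
By (2.2), $k\in\Lambda$ implies $\gcd(k,N)\in\Lambda$.

*Step 2: the choice of $h$.* We find a divisor $h\in\Lambda$ of $N$, and integers $a_i\ge0$ with even sum and at least two nonzero, such that every $|P_i|-ha_i$ is even and nonnegative. We apply Lemma 4.4 to the sets $\{\zeta^n:n\in P_i\}$. Put $h_0=\min\Lambda$, which divides $N$. There are three cases.

- Some $|P_i|$ is odd. By Lemma 4.4(a), $\Lambda$ has a least odd element $h$, and every odd $|P_i|$ is at least $h$. By minimality, $h\mid N$. Take $a_i=1$ when $|P_i|$ is odd, and $a_i=0$ otherwise. The sum is even because $|P|$ is even.
- All $|P_i|$ are even, and $\Lambda$ has an even element less than $2h_0$. Let $h$ be the least one. Since $\gcd(h,N)\ge h_0>h/2$, we have $h\mid N$. By Lemma 4.4(b), applied with $h_0$, every nonempty $P_i$ has size at least $h$. Take $a_i=1$ for two of them, and $a_i=0$ otherwise.
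- All $|P_i|$ are even, and $\Lambda$ has no even element less than $2h_0$. Let $h=h_0$. By Lemma 4.4(b), every nonempty $P_i$ has size at least $2h$. Take $a_i=2$ for two of them, and $a_i=0$ otherwise.

In all cases $h\ne1$ and $\zeta^h$ is non-real, so $2\le h\le N/3$.

*Step 3: counting.* Put $m_i=n_i-ha_i$. Then $m_i\ge|Q_i|$ and $m_i\equiv|Q_i|\pmod2$. In particular, (S1) holds.

At most $s$ of the sets $Q_i$ meet $S$. Suppose that $m_i$ is odd and $Q_i$ does not meet $S$. By (4.3), Lemma 4.5 applies to the multiset $\{\zeta^{hn}:n\in Q_i\}$, with $d=N/h$. So $\ell<\infty$, and $Q_i$ has at least $\ell$ points outside $S'$. This proves (S2). When $\ell<\infty$, it also bounds the number of odd $m_i$ by
$$s+\frac{N-\ell s}{\ell}=\frac N\ell,$$
which is (S3).

Finally, suppose that the type is exceptional. Being anchored, it has $N\equiv2\pmod4$ and $n_1=N-4$. By (4.1), $h=2$ and $m_2+\dots+m_K=2$. At least two of $Q_2,\dots,Q_K$ are nonempty, so each has at most one point. By (4.3), these points lie in $S=\{0,N/2\}$. Thus $Q_2,\dots,Q_K$ are symmetric, and hence so is $Q_1$. This gives $B=-A$, a contradiction. ∎

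**Proposition 4.7.** *An anchored type that splits at some $h$ and is not exceptional is ambiguous.*

*Proof.* Fix a splitting. Put $a=\sum a_i$, and let $w$ be the number of odd $m_i$. Both $w$ and $s$ have the parity of $N$. Since the type is anchored, $n_K<h$, and so $m_K=n_K$. It follows that $w\ge\gcd(2,N)$.

*Step 1: we may assume that $w\le s$ or $ha\le(\ell-1)s$.* Suppose that both inequalities fail. By (S2), $\ell<\infty$, and at least $w-s$ of the odd $m_i$ are at least $\ell$.

If $h$ is odd and $h<\ell$, increase $a_i$ by one for $w-s$ of these indices. This gives a splitting with $w=s$.

Otherwise, decrease the $a_i$, keeping two of them nonzero, until $ha=(\ell-1)s$. Each $m_i$ that changes increases, and it either keeps its parity or becomes at least $h\ge\ell$. So (S1) and (S2) persist. If the new $w$ exceeds $s$, then
$$s+(w-s)\ell\le\sum m_i=N-(\ell-1)s,$$
that is, $w\le N/\ell$. So (S3) persists as well.

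*Step 2: the construction.* The cosets of $H$ outside $S$ come in opposite pairs. Since $a$ is even and $a<N/h$, there are at least $a$ such cosets. Let $P$ be the union of $a/2$ opposite pairs. If $w>s$, choose them inside $S'$, as Step 1 allows. Give letter $i$ to $a_i$ of these cosets, in such a way that some two opposite cosets receive different letters.

Next select $\min(w,s)$ letters with $m_i$ odd, including all those with $m_i$ odd and less than $\ell$. Choose a symmetric subset of $S$ of this size that contains all solutions of $2n=0$. Give one of its points to each selected letter. If $n_K=1$, letter $K$ receives $0$.

If $w>s$, let $L=\{n:\ell hn=0\}$. Each coset of $L$ consists of $\ell$ cosets of $H$. A *block* is a set formed by taking one point from each of these $\ell$ cosets. The cosets of $L$ outside $S'$ come in opposite pairs, so the complement of $S'$ can be divided into $N/\ell-s$ blocks, also in opposite pairs. By (S3), we can take $(w-s)/2$ of these pairs and give one block to each unselected letter with $m_i$ odd.

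The unused points now fall into pairs $\{n,-n\}$ with $n\ne-n$. Each letter still needs an even, nonnegative number of points. Distribute the pairs accordingly, in any way. This defines $A$, and we define $B$ by (2.1).

*Step 3: homometry.* We check the hypothesis of Lemma 2.5. If $h\nmid k$, then all $\hat P_i(k)$ vanish. If $h\mid k$, then the pairs and the points of $S$ contribute real numbers to $\hat Q_i(k)$. This settles the case $w\le s$.

Let $w>s$ and $h\mid k$. If $\ell h\nmid k$, each block contributes zero, so all $\hat Q_i(k)$ are again real. If $\ell h\mid k$, then all $\hat P_i(k)$ are real, because $P\subset S'$.

*Step 4: inequivalence.* The set $A_K=B_K$ is $\{0\}$, or is a pair $\{n,-n\}$ with $N$ odd. Its stabilizer in $D_{2N}$ consists of the two maps $n\mapsto\pm n$. By construction $B\ne A$. So it suffices to arrange that some $Q_i$ is not symmetric.

A symmetric set of odd size contains a solution of $2n=0$. Hence we are done if $w\ge3$.

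Let $w\le2$. Then there are no blocks, the selected letters occupy the solutions of $2n=0$, and all $Q_i$ are symmetric. We look for points $u,v\notin P\cup A_K$ with different letters, lying both in $S$ or both in one coset of $H$. Exchanging their letters destroys the symmetry. It preserves Step 3, since $\operatorname{Im}\zeta^{ku}=\operatorname{Im}\zeta^{kv}$ whenever $h\mid k$.

Suppose first that two letters other than $K$ receive pairs. The complement of $P$ either equals $S$ or contains a coset of $H$ outside $S$. In both cases there are distinct pairs $\{\pm u\}$ and $\{\pm v\}$ with $u,v$ placed as required. We give them to these two letters.

Otherwise, since three $m_i$ are nonzero, one letter $j\ne K$ receives pairs, and a letter other than $j$ and $K$ occupies a point $v$ with $2v=0$. If $s>2$, then $S$ contains a pair $\{\pm u\}$, and we give it to letter $j$.

There remains the case $s=2$. Here $h=2$, $N\equiv2\pmod4$, and exactly two $n_i$ are odd. The type is not exceptional, so (4.1) gives $N-n_1\ge5$. Hence $\sum_{i\ge2}\lfloor n_i/2\rfloor\ge2$. The sum $\sum_{i\ge1}\lfloor n_i/2\rfloor=N/2-1$ is even, and therefore at least $4$.

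Start again with the splitting in which $a_1=a_2=1$ and all other $a_i$ vanish. If $n_1\ge4$, then $m_1$ and some other $m_i$ are at least $2$. If $n_1\le3$, then $m_3,m_4\ge2$. In both cases two letters other than $K$ receive pairs, and this was treated above. ∎

### 4.3 Signals of even length with a letter that occurs twice

In this subsection $N=2M$ and $n_K=2$. A *diameter* is a set $\Delta_c=\{c,c+M\}$. Its transform vanishes at odd $k$.

**Proposition 4.8.** *If such a type is not exceptional, then it is ambiguous.*

*Proof. Case 1: some $n_i$ is odd.* The odd $n_i$ are at least $3$ and are even in number. Group the corresponding letters into couples. Put $A_K=\Delta_0$. For the successive couples $(i,j)$, and $b=1,4,7,\dots$, give letter $i$ to
$$b,\quad b+1,\quad b+2+M,$$
and give letter $j$ to their antipodes. Complete $A$ by giving out whole diameters. Let $B$ be obtained by exchanging the two letters on each $\Delta_{b+1}$.

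For even $k$, the transforms of $A$ and $B$ agree. For odd $k$ and $z=\zeta^k$, each couple has
$$\hat A_i(k)=-\hat A_j(k)=z^{b+1}(\bar z-z+1),\qquad \hat B_i(k)=-\hat B_j(k)=z^{b+1}(\bar z-z-1),$$
and the remaining transforms vanish. The two expressions in parentheses have equal modulus, so $A,B$ are homometric.

An equivalence must fix $\Delta_0$, so it is one of $n\mapsto\pm n$ and $n\mapsto M\pm n$. Neither the identity nor the half-turn $n\mapsto n+M$ carries $A$ to $B$. In both partitions, the diameters shared by the first couple are $\Delta_1,\Delta_2,\Delta_3$. The two reflections preserve this family only if $M=4$.

When $M=4$, the type is $[3,3,2]$, and we use instead
$$(\{1,4,5\},\{3,6,7\},\{0,2\}),\qquad(\{3,4,7\},\{1,5,6\},\{0,2\}).$$
These are homometric by Lemma 2.5, with $P$ the set of odd residues. The only nontrivial dihedral map fixing $\{0,2\}$ is $n\mapsto2-n$, and it is not an equivalence.

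*Case 2: all $n_i$ are even and $M$ is even.* Put $A_K=\{0,M/2\}$, and give letter $1$ to $M$ and $3M/2$. Let $P$ be the union of the other $M-2$ diameters, and give these out whole. At least two letters appear on $P$, since $K\ge4$ or $n_1\ge4$. Give $\Delta_1$ a letter that appears least often on $P$. We can then give $\Delta_{-1}$ and $\Delta_{1+M/2}$, which coincide if $M=4$, letters different from it.

Lemma 2.5 applies, since the $\hat P_i(k)$ vanish for odd $k$ and the $\hat Q_i(k)$ are real for even $k$. The stabilizer of $A_K$ consists of the identity and $n\mapsto M/2-n$. The letter of $-1$ in $B$ differs from the letters of $-1$ and $1+M/2$ in $A$. So neither map is an equivalence.

*Case 3: all $n_i$ are even and $M$ is odd.* Since the type is not exceptional, $M\ge7$ and $n_1\le N-6$. Put $A_K=\{1,-1\}$, and let $P$ be the union of all diameters other than $\Delta_{\pm1},\Delta_{\pm2}$. Divide the complement of $A_K$ into the two-point sets
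$$\{M-1,M+1\},\qquad E=\{2,M-2\},\qquad -E,$$
and the diameters in $P$. Give these out whole, so that $E,-E$ have different letters and $\Delta_3,\Delta_{-3}$ have different letters. This is automatic if $n_1=2$. If $n_1\ge4$, give letter $1$ to $E$ and $\Delta_3$, and use $n_2+\dots+n_{K-1}\ge4$.

Lemma 2.5 applies as in Case 2. The stabilizer of $A_K$ consists of $n\mapsto\pm n$. The letters at $\pm3$ show that $B\ne A$, and those at $\pm2$ show that $B\ne-A$. ∎

**Proposition 4.9.** *An exceptional type with $n_K=2$ is rigid.*

*Proof.* Let $A,B$ be homometric.

*The type $[N-4,2,2]$ with $M$ odd.* Identify $n$ with $\zeta^n$. Two unit vectors are determined by their sum when it is nonzero. So if neither $A_2$ nor $A_3$ is a diameter, the orthogonal map of Lemma 2.4 for $k=1$ carries $A_2,A_3$ to $B_2,B_3$. It sends an $N$-th root of unity to another one, so it lies in $D_{2N}$.

Now suppose that $A_2$, say, is a diameter. No two $M$-th roots of unity add up to zero, so the same argument applies to the squares, with $k=2$. Lifting the resulting element of $D_{2M}$, we may assume that $A_2=B_2$, $A_3=\{u,v\}$ and $B_3=\{\epsilon u,\epsilon'v\}$ with signs $\epsilon,\epsilon'$. Since $v/u\ne\pm\mathrm i$, we have $|u+v|\ne|u-v|$. Thus $\epsilon=\epsilon'$, and the identity or the half-turn is an equivalence.

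*The types with $N=10$ and all $n_i$ even.* Identify $\mathbb Z_{10}$ with $\mathbb Z_5\times\mathbb Z_2$. For $y\in\mathbb Z_5$, put
$$u_i(y)=1_{A_i}(y,0)+1_{A_i}(y,1),\qquad f_i(y)=1_{A_i}(y,0)-1_{A_i}(y,1).$$
Define $v_i,g_i$ from $B$ in the same way. By Lemma 2.4, at each frequency of $\mathbb Z_5$ the transforms of $(u_i)$ and $(v_i)$ differ by an orthogonal map, and so do those of $(f_i)$ and $(g_i)$. Recall that an integer-valued function on $\mathbb Z_5$ whose transform vanishes at frequency $1$ is constant.

If some part of size two is not a diameter, take it to be $A_K$. After shifts, $u_K=v_K=\delta_r+\delta_{-r}$, where $r=0$ is allowed. This function has a nonzero real transform. After reflecting $B$ if necessary, we get $\hat u_i(1)=\hat v_i(1)$ for all $i$. Since $u_i$ and $v_i$ have the same sum, $u_i=v_i$. Thus $f_i$ and $g_i$ have the same support $\{y:u_i(y)=1\}$. It has size $0$, $2$ or $4$, and both functions take the values $\pm1$ on it.

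Suppose that $r\ne0$. Frequency $0$ gives $g_K=\pm f_K$, and after a half-turn we have $g_K=f_K$. Write $f_K(-y)=\epsilon f_K(y)$. The orthogonal maps fixing $\hat f_K(1)\ne0$ are the identity and $z\mapsto\epsilon\bar z$. So either all $g_i(y)-f_i(y)$ are constant in $y$, or all $g_i(y)-\epsilon f_i(-y)$ are. Summing over $y$ gives an even multiple of $5$ of absolute value at most $8$. Hence the constants are zero.

In the first alternative $A=B$. In the second, each support is symmetric and has even size, so it omits $0$. If no support contains $\pm2r$, then the only nonzero $f_i$ are $f_K$ and one function equal to $-f_K$, and again $A=B$. Otherwise every diameter with $y\ne0$ carries two letters, so all $u_i$ are even functions. Then $B$ is the image of $A$ under $n\mapsto-n$, followed by the half-turn if $\epsilon=-1$.

Suppose that $r=0$. Then all parts of size two are diameters, so $f_2=-f_1$ and the other $f_i$ vanish. If the support of $f_1$ has size at most two, frequency $0$ gives $g_1=\pm f_1$, and we are done. Otherwise the support is $\{1,2,3,4\}$, and all $u_i$ are even functions. Up to sign and reversal, there are six possibilities for $f_1$.

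| signs at $1,2,3,4$ | $++++$ | $+++-$ | $++-+$ | $++--$ | $+-+-$ | $+--+$ |
|---|---|---|---|---|---|---|
| autocorrelation at lags $1,2$ | $3,3$ | $1,-1$ | $-1,1$ | $1,-3$ | $-3,1$ | $-1,-1$ |

The autocorrelations are distinct. So $g_1$ agrees with $f_1$ up to sign and reversal, and $A,B$ are equivalent. ∎

*Proof of Theorem 4.3.* Types with $n_K\ge3$ are neither anchored nor exceptional, and they are ambiguous by Proposition 3.1. Anchored types are settled by Propositions 4.6 and 4.7. All other types have $n_K=2$ and $N$ even, and they are settled by Propositions 4.8 and 4.9. ∎

## 5 Consequences, examples and pseudo-equivalent partitions

The criterion takes a simple form in several cases.

**Corollary 5.1.** *Let $q$ be the least prime factor of $N$.*

1. *An anchored type with $n_2<q$ is rigid. In particular, for prime $N$, a type is rigid if and only if $n_K\le2$.*
2. *If more than $2n_2$ letters occur exactly once, then the type is rigid.*
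3. *A type with three letters is rigid if and only if it is exceptional, or it is anchored and $n_2\le q$.*

*Proof.* A splitting requires $q\le h\le n_2$, which gives (1). A letter that occurs once has $m_i=1$, and (S2) allows at most $2h\le 2n_2$ of these. This gives (2).

For $K=3$, condition (S1) forces $n_2>h\ge q$. Conversely, suppose that $n_2>q$. Then $N\ge3q$, and $h=q$, $(a_i)=(1,1,0)$ is a splitting. Indeed, the number of odd $m_i$ is at most $3\le s$ for odd $N$, and at most $2\le s$ for even $N$. ∎

The case $n_2=1$ of (1) recovers [2, Proposition 5.5].

**Example 5.2.** Let $N=15$. The type $[9,3,1,1,1]$ splits at $h=3$ with $(m_i)=(6,0,1,1,1)$, so it is ambiguous. For $[8,4,1,1,1]$, condition (S1) forces $h=3$ and $m_2=1$. Then four of the $m_i$ equal $1$, while $s=3$. So this type is rigid.

**Example 5.3.** The experiment in [2, Table 1] found no inequivalent homometric partitions for the types $[2,2,2]$, $[3,2,2]$ and $[5,4,4]$. The first two types are rigid. The third, which was only sampled, is ambiguous. Proposition 3.1 gives the pair
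$$(\{0,3,4,6,7\},\{5,8,10,11\},\{1,2,9,12\}),\qquad(\{0,1,4,10,11\},\{2,3,5,8\},\{6,7,9,12\}).$$

In the same experiment, homometric partitions with nearly equal parts were pseudo-equivalent, except when $N=12$. This does not persist for larger parts.

**Proposition 5.4.** *If $n_1\ge7$, $n_2\ge6$ and $n_K\ge3$, then there are homometric partitions of this type that are not pseudo-equivalent.*

*Proof.* Apply the convolution construction of Proposition 3.1 to consecutive arcs of lengths
$$3,\ 3,\ n_1-3,\ n_2-3,\ n_3,\ \dots,\ n_K.$$
Then merge the first part with the third, and the second with the fourth. Merging preserves homometry.

Let $I$ be the union of the first and third arcs. These arcs have different lengths, and so do the two gaps between them. Thus no reflection preserves $I$. We have $\hat A_1(k)=C(\zeta^k)\hat I(k)$ and $\hat B_1(k)=\overline{C(\zeta^k)}\hat I(k)$, with $C(\zeta^k)\ne0$. So no reflection carries $A_1$ to $B_1$.

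The two arcs contribute terms of different modulus to $\hat I(1)$, so $\hat I(1)\ne0$. Put $\theta=2\pi/N$. If a shift carried $A_1$ to $B_1$, then the argument of
$$\zeta^{-2}C(\zeta)=\cos2\theta+2\mathrm i\,\sin^2\theta\,\tan(\theta/2)$$
would be a multiple of $\theta/2$. But $N>12$, so $0<2\sin^2\theta<\cos2\theta$. The argument therefore lies strictly between $0$ and $\theta/2$. ∎

## 6 Extensions

### 6.1 Other abelian groups

Lemmas 2.4 and 2.5 hold on every finite abelian group, with differences taken up to sign. The choice of $h$ in Proposition 4.6, however, uses the consecutive powers of one character. We do not know the analogue of Theorem 4.3 for $\mathbb Z_N^2$ or $\mathbb Z_N^3$.

### 6.2 Other questions

1. Homometric partitions give equal Fourier magnitudes over every real alphabet, so our negative results need no genericity. For which specific alphabets, such as small sets of atomic numbers, do the rigid types still guarantee uniqueness?
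2. For an ambiguous type, how many pairwise inequivalent partitions can be homometric to one another?
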